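# MULTI-STAGE MEASUREMENT DESIGN FOR EFFICIENT DISTRIBUTION RECOVERY: Θ(log log d) STAGES ARE NECESSARY AND SUFFICIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many times a measurement design must be revised before a high-dimensional distribution can be recovered from small panels of variables. The target is a sparse exponential tilt of a known pairwise reference on $d$ binary variables, with bounded interaction width. With unlimited computation, one stage of two-variable panels suffices. For polynomial-time recovery from $d^\alpha$ individuals, we prove that the number of stages required lies between $\log\log d/\log(C\alpha)$ and $\log\log d/\log(\alpha/2)$ for every large $\alpha$. The upper bound is attained by *Recentered Screening Design (RSD)*, which uses panels of size $\lceil\log d\rceil$. The lower bound assumes $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. It holds for a uniform reference, panels of size $d^{c_0}$, any polynomial running time, and KL error as large as $d^{c_0}$. In particular, no fixed number of pilot studies is enough, however the main allocation is chosen.

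## 1 INTRODUCTION

When complete records are too expensive, a population can be studied by measuring a small subset of variables, called a panel, on each individual. The panels worth measuring depend on the population, which is unknown. The usual way out of this circle is to run a pilot study, estimate the population roughly, and design the main study at that estimate.

Anonymous (2027) develops this approach for targets that are exponential tilts of a pretrained reference generator. The resulting two-stage method, GAMD, attains the risk of the oracle design as the budget grows with the dimension held fixed. In that regime, one pilot resolves the circularity.

Panels are most needed in high dimension, where a design has a second task: it must produce data from which the target can be *computed*. Fisher information does not measure this. We therefore ask: *how many design stages are needed to recover the target with a polynomial budget in polynomial time?*

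We answer this question for binary variables with unary and pairwise shift features, when each variable takes part in polylogarithmically many changed interactions. With budget $d^\alpha$, the answer is

$$(1+o(1))\,\frac{\log\log d}{\log\alpha},$$

where $d\to\infty$ and then $\alpha\to\infty$. Every stage after the first is needed only for computation.

The two bounds share a mechanism. Once the interactions above some strength are known, later panels can include them and cancel their effect. This exposes interactions whose strength is a power of the previous one. Conversely, an interaction that has not been located can conceal one that is weaker by a comparable power.

Our contributions are:

- We give a polynomial-time design that recovers the full distribution from logarithmic panels in $O(\log\log d)$ stages.
- We construct a hierarchy of interactions in which each stage uncovers only one level. This result is unconditional.
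- We realize the hierarchy inside a sparse pairwise model and obtain a matching lower bound for all efficient procedures.

## 2 RELATED WORK

**Learning from partial measurements.** Bounded-width Ising models can be learned efficiently from complete samples (Vuffray et al., 2016; Klivans & Meka, 2017). Inverting the sufficient statistics of a pairwise model is hard in general (Bresler et al., 2014; Montanari, 2015). Those hardness results do not address larger panels or adaptive designs.

Goel et al. (2019) learn in one stage when a constant fraction of the variables is observed. The closest result is that of Jayakumar et al. (2026), who estimate couplings to accuracy $\epsilon$ from all moments of order $O(\lambda+\log(1/\epsilon))$, where $\lambda$ is the width. Their moment table has superpolynomial size at inverse-polynomial accuracy, and they ask for lower bounds. RSD borrows their polynomial approximation of the screening loss and recenters it at each stage. It samples variables in proportion to the current weights, as in Cesa-Bianchi et al. (2011), using a Poisson estimator (see Beskos et al., 2006). Bullins et al. (2016) prove information-theoretic accuracy limits for prediction from few attributes.

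**Limited adaptivity.** Tradeoffs involving the number of rounds are known for batched bandits and design (Perchet et al., 2016; Ruan et al., 2021), sparse recovery (Price & Woodruff, 2013), and property testing (Canonne & Gur, 2018). In those problems, a procedure with too few rounds lacks information. In ours, the first stage already determines the target. We know of no earlier tight computational bound on the number of design stages for learning a distribution.

**Tools for hardness.** Circuits were encoded in Markov random fields by Bogdanov et al. (2008). Representing a bit by the phase of a gadget is standard in hardness of sampling (Sly, 2010; Galanis et al., 2024), and Risteski & Vuong (2026) prove cryptographic hardness of learning to sample at bounded width. We use private circuit evaluation (Goldreich et al., 1987; Ishai et al., 2003). Simulating the local marginals of a hard instance is also the idea behind Broadbent & Grilo (2020). The main new ingredient here is the recursive hierarchy of Appendix C.

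## 3 PROBLEM FORMULATION

**Reference population and target shift.** Let $X\in\{\pm1\}^d$. The features are $\phi_a(x)=\prod_{j\in a}x_j$ for all $a\subseteq[d]$ with $|a|\in\{1,2\}$. A *pairwise model* is a law proportional to $\exp\{\theta^\top\phi(x)\}$. Its unary coefficients are *fields*, its pair coefficients are *couplings*, and its *width* is $\max_i\sum_{a\ni i}|\theta_a|$.

The reference $Q_0$ is a pairwise model with known coefficients $\theta^0$. The target is $Q_{\beta^\star}$, where

$$Q_\beta(x)\propto Q_0(x)\exp\{\beta^\top\phi(x)\}.$$

We write $\theta^\star=\theta^0+\beta^\star$. The shift is *$s$-sparse* if each variable belongs to at most $s$ sets $a$ with $\beta^\star_a\ne0$. Its support is unknown.

**Staged measurements.** In each of $R$ stages, a procedure submits a list of panels $S\subseteq[d]$. For each panel it then observes $X_S$ on a fresh target individual. The list may depend arbitrarily on earlier stages. The budget $B$ bounds the total number of individuals. A classical split questionnaire has $R=1$, and a pilot followed by a main study has $R=2$.

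**Objective.** The procedure outputs $\widehat\beta$, which need not be sparse. Its risk is

$$\mathcal R=\sup_{\beta^\star}\ \mathbb E\,D_{\mathrm{KL}}(Q_{\beta^\star}\|Q_{\widehat\beta}),$$

with the supremum over the shifts allowed by Assumption 1 below. A procedure is *efficient* if it runs in randomized time polynomial in $d$. Logarithms are natural unless marked otherwise.

## 4 ALGORITHM: RECENTERED SCREENING DESIGN

RSD treats all variables in parallel. Fix a variable $i$, and put $v_i=X_i$ and $v_j=X_iX_j$ for $j\ne i$. Let $w^\star,w^0\in\mathbb R^d$ collect the corresponding entries of $\theta^\star,\theta^0$. Given a width bound $\lambda$, both lie in $\mathcal W=\{w:\|w\|_1\le\lambda\}$.

The function $Q_{\beta^\star}(x)e^{-w^{\star\top}v}$ does not depend on $x_i$, while $v$ is odd in $x_i$. This gives the screening identity of Vuffray et al. (2016):

$$\mathbb E\big[v\,e^{-w^{\star\top}v}\big]=0.\tag{1}$$

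RSD maintains a center $\bar w\in\mathcal W$. Let $m$ be the largest even integer not exceeding $\alpha-17$, where $B=d^\alpha$.

### 4.1 PANEL SELECTION

Each stage estimates the screened moments

$$\mu_T=\mathbb E\Big[e^{-\bar w^\top v}\prod_{j\in T}v_j\Big],\qquad |T|\le m.$$

Draw $N\sim\mathrm{Poisson}(\|\bar w\|_1)$, and draw indices $j_1,\dots,j_N$ independently with probabilities $|\bar w_j|/\|\bar w\|_1$. Measure the panel $\{i\}\cup T\cup\{j_1,\dots,j_N\}$ and record

$$e^{\|\bar w\|_1}\prod_{l=1}^N\big(-\operatorname{sgn}(\bar w_{j_l})\,v_{j_l}\big)\prod_{j\in T}v_j.\tag{2}$$

If $N+m+1>\lceil\log d\rceil$, measure nothing and record zero. The estimate $\widehat\mu_T$ averages $d^{15}$ independent records. The first stage has $\bar w=0$, so it also supplies estimates $\widehat x_j$ of the means $\mathbb EX_j$.

### 4.2 TARGET UPDATE

Let $E_m(u)=\sum_{l\le m}u^l/l!$ and define

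$$\mathcal L(w)=\mathbb E\big[e^{-\bar w^\top v}\,E_m\big((\bar w-w)^\top v\big)\big].\tag{3}$$

This is a polynomial in $w$ whose coefficients are linear in the $\mu_T$. Substitute the estimates $\widehat\mu_T$ and run $d^{15}$ projected gradient steps on $\mathcal W$ with step size $d^{-8}$. Let $w^+$ be the average iterate.

### 4.3 SPARSIFICATION

Given $w\in\mathcal W$, keep the $s$ coordinates $j\ne i$ with the largest $|w_j-w_j^0|$, and reset the other couplings to $w^0_j$. Call the resulting couplings $\widetilde w_j$, and set

$$\widetilde w_i=w_i+\sum_{j\ne i}(w_j-\widetilde w_j)\,\widehat x_j.$$

If $\|\widetilde w\|_1>\lambda$, rescale $\widetilde w$ to norm $\lambda$. Denote the result by $\mathrm{Sp}(w)$.

**Algorithm 1** Recentered Screening Design (RSD)

**Require:** Reference $\theta^0$, width bound $\lambda$, sparsity $s$, budget exponent $\alpha$.

1. Set $H=14e^\lambda\sqrt s$, $R_1=\lceil m^{-1}\log(4\lambda H^2)\rceil$, and $R_2=\lceil\log(3\log d)/\log(m-1)\rceil$.
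2. Set $\bar w=0$ for every variable.
3. **For** each of $R_1+R_2$ stages:
   - Draw and submit the panels of Section 4.1 for all variables at once.
   - Compute $w^+$ for every variable.
   - Set $\bar w=w^+$ before stage $R_1$, and $\bar w=\mathrm{Sp}(w^+)$ from stage $R_1$ onward.
4. Read $\widehat\theta_a$ from the final center of variable $\min a$, and **return** $\widehat\beta=\widehat\theta-\theta^0$.

## 5 THEORETICAL ANALYSIS

We first record the statistical benchmark and then characterize efficient recovery.

**Assumption 1** (Bounded width and sparse shift)**.** *The reference and the target have width at most $\lambda$, where $\lambda>1$ is fixed. The shift is $s$-sparse, with $1\le s\le d$.*

**Assumption 2** (Worst-case hardness)**.** *Satisfiability has no polynomial-size circuits, that is, $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.*

Assumption 2 is used only for the lower bound. The next result shows that this bound cannot be information-theoretic.

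**Proposition 1** (One stage is statistically sufficient)**.** *Under Assumption 1, for all large $d$, one stage of two-variable panels with $B=d^7$ achieves $\mathcal R\le1/d$ if computation is unrestricted.*

**Theorem 1** (Stage complexity of efficient recovery)**.** *There are absolute constants $c_0,C>0$ with the following property. Let Assumption 1 hold with $s=\lceil\log^\kappa d\rceil$ for a fixed $\kappa\ge13$, and let $B=d^\alpha$ for a fixed $\alpha\ge1$.*

*(i) If $\alpha\ge\alpha_0(\lambda,\kappa)$, then for every reference and all large $d$, RSD achieves $\mathcal R\le1/d$ in time $d^{O(\alpha)}$, with panels of size at most $\lceil\log d\rceil$ and*

$$R\le\frac{\log\log d}{\log(\alpha/2)}.$$

*(ii) Let Assumption 2 hold and let $Q_0$ be uniform. No efficient procedure with panels of size at most $d^{c_0}$ and*

$$R\le\frac{\log\log d}{\log(C\alpha)}$$

*achieves $\mathcal R\le d^{c_0}$ for all large $d$.*

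Part (ii) places no restriction on the design criterion or the estimator. A uniform reference has an exact conditional generator at no cost, so a better generator cannot help. The result is compatible with the guarantee for GAMD, which fixes the dimension. It shows that no two-stage method of this kind scales polynomially on the present class.

The upper bound also extends to denser shifts.

**Proposition 2** (General sparsity)**.** *Under Assumption 1, if $\alpha\ge\alpha_0(\lambda)$ and $d$ is large, RSD has the risk, time, and panel size stated in Theorem 1(i), with budget at most $d^\alpha$ and*

$$R\le\frac{\log\log d}{\log(\alpha-20)}+\frac{\log s}{\alpha-19}+4.$$

Appendix B proves this by showing that, after an initial phase, each stage raises the error to the power $m-1$.

The lower bound has two parts. Appendix C groups variables into nested clusters, joined at level $j$ by couplings of size $\exp\{-\Theta(\alpha)^j\}$. Each variable is also coupled to an auxiliary *port*. We choose the law of the ports so that a panel meeting only a few clusters of level $j-1$ sees no trace of the levels above $j$. If the port law is unknown, each stage therefore uncovers only one level.

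In a pairwise model, however, the port law is determined by the pair marginals. Appendices D and E generate it by a circuit whose behavior depends on whether certain formulas are satisfiable. Small panels may reveal the formulas, but can be simulated without solving them. An efficient procedure is then no better off than one facing an unknown port law.

## 6 CONCLUSION

For sparse pairwise shifts, efficient recovery from small panels takes $\Theta(\log\log d)$ design stages under Assumption 2, although one stage contains enough information. Revising a design thus has a computational value that information criteria do not capture.

The result is worst-case and asymptotic, and we have not optimized the polynomial exponents. Two cases remain open. For dense shifts, our bounds leave a gap between $\log\log d$ and $\log d$ stages. We also do not determine the stage complexity for panel sizes between $d^{c_0}$ and a constant fraction of $d$.

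## A TECHNICAL SETUP AND CONSEQUENCES OF BOUNDED WIDTH

Bounded width leaves some independent randomness in every variable. We use this in both the upper and the lower bound. Constants written $C_\lambda$ depend only on $\lambda$.

**Lemma 1** (Variance and KL lower bounds)**.** *Let $X\sim Q$, a pairwise model whose coefficients $\theta$ have width at most $\lambda$.*

*(a) For every $u\in\mathbb R^d$, $\operatorname{Var}(u^\top X)\ge e^{-2\lambda}\|u\|_2^2$.*

*(b) For every pairwise model $Q'$ with coefficients $\theta'$,*

$$\Big(\sum_{|a|=2}(\theta'_a-\theta_a)^2\Big)^{1/2}\le18e^{4\lambda}\{1+D_{\mathrm{KL}}(Q\|Q')\}.$$

*Proof.* We use the coupling of Edwards & Sokal (1988). Given $X$, open each feature $a$ independently with probability $(1-e^{-2|\theta_a|})\mathbf 1\{\theta_a\phi_a(X)>0\}$. Given the open features, $X$ is uniform on the configurations with $\theta_a\phi_a(X)>0$ for every open $a$.

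Call a variable *free* if it belongs to no open feature. Let $\mathcal F$ be generated by the open features and the nonfree variables. Given $\mathcal F$, the free variables are independent uniform signs. A given variable is free with probability at least $e^{-2\lambda}$, and a given pair with probability at least $e^{-4\lambda}$. Conditioning on $\mathcal F$ proves (a).

For (b), put $U=(\theta'-\theta)^\top(\phi(X)-\mathbb E\phi(X))$, so that $D_{\mathrm{KL}}(Q\|Q')=\log\mathbb Ee^U$. Since $\mathbb EU=0$, Jensen's inequality gives

$$\mathbb E|U|=2\,\mathbb EU_+\le2\log(1+\mathbb Ee^U)\le2\{1+D_{\mathrm{KL}}(Q\|Q')\}.$$

A quadratic polynomial $f$ of uniform signs satisfies $\|f\|_4\le3\|f\|_2$ by Bonami's lemma (O'Donnell, 2014). Hölder's inequality then gives $\|f\|_2\le9\|f\|_1$.

Let $Y$ be the sum of $(\theta'_a-\theta_a)^2$ over free pairs, and let $Y_0$ be the sum over all pairs. We may assume $Y_0>0$. Conditioning on $\mathcal F$ yields

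$$9\,\mathbb E|U|\ge\mathbb E\sqrt Y\ge\mathbb EY/\sqrt{Y_0}\ge e^{-4\lambda}\sqrt{Y_0}.\qquad\square$$

*Proof of Proposition 1.* Measure each pair on $d^5$ individuals, and let $\epsilon$ be the largest error among the empirical feature means. Hoeffding's inequality gives $\mathbb E\epsilon=O(d^{-5/2}\sqrt{\log d})$. Among models of width at most $\lambda$, choose $\widehat\theta$ with feature means closest to the empirical ones in sup norm. The KL divergence is at most its symmetrization, which equals

$$(\theta^\star-\widehat\theta)^\top(\mathbb E_{\theta^\star}\phi-\mathbb E_{\widehat\theta}\phi)\le2\lambda d\cdot2\epsilon.$$

Taking expectations proves the claim. □

## B PROOF OF THE UPPER BOUND

Put $\zeta=d^{-7}$ and $\eta=d^{-3}$. For a fixed variable $i$, let $\|u\|_\Sigma^2=\mathbb E(u^\top v)^2$. Then $\|u\|_\Sigma\le\|u\|_1$, and Lemma 1(a) gives

$$\|u\|_\Sigma^2\ge\Big(u_i+\sum_{j\ne i}u_j\,\mathbb EX_j\Big)^2+e^{-2\lambda}\sum_{j\ne i}u_j^2.\tag{4}$$

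By the Poisson generating function, the record (2) has mean $\mu_T$. Its absolute value is at most $e^\lambda$, so the cap on $N$ adds a bias of $d^{-\omega(1)}$. Apply Hoeffding's inequality conditionally at each stage and take a union bound. Except with probability $e^{-\Omega(d)}$, all estimates $\widehat\mu_T$ and $\widehat x_j$ are within $\zeta$ of their targets. We work on this event.

**Lemma 2** (One stage)**.** *With $\Delta=\bar w-w^\star$, for all large $d$,*

$$\|w^+-w^\star\|_\Sigma\le\frac{2e^{6\lambda}}{m!}\,\|\Delta\|_1^{m-1}\|\Delta\|_\Sigma+\eta.$$

*Proof.* Since $m$ is even, Taylor's theorem gives $E_{m-2}(u)\ge\min\{1,e^u\}$. Hence $\nabla^2\mathcal L\succeq e^{-3\lambda}\,\mathbb E[vv^\top]$ on $\mathcal W$.

Each coordinate of $\nabla\mathcal L$ is a combination of the $\mu_T$ whose absolute coefficients sum to at most $e^{2\lambda}$. The estimated gradients $g_l$ therefore have sup-norm error at most $e^{2\lambda}\zeta$ and Euclidean norm at most $C_\lambda\sqrt d$. For any gradient sequence, projected steps of size $h$ satisfy

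$$\sum_lg_l^\top(w_l-w^\star)\le\frac{\|w_1-w^\star\|_2^2}{2h}+\frac h2\sum_l\|g_l\|_2^2$$

(Zinkevich, 2003). With our parameters, convexity gives $\mathcal L(w^+)\le\mathcal L(w^\star)+C_\lambda d^{-7}$.

By (1),

$$\nabla\mathcal L(w^\star)=\mathbb E\big[v\,e^{-\bar w^\top v}\{e^{\Delta^\top v}-E_{m-1}(\Delta^\top v)\}\big].$$

The term in braces is at most $e^{2\lambda}|\Delta^\top v|^m/m!$ in absolute value. Cauchy–Schwarz gives $|\nabla\mathcal L(w^\star)^\top u|\le b\|u\|_\Sigma$, where $b=e^{3\lambda}\|\Delta\|_1^{m-1}\|\Delta\|_\Sigma/m!$. For $u=w^+-w^\star$, strong convexity now yields

$$\tfrac12e^{-3\lambda}\|u\|_\Sigma^2\le b\|u\|_\Sigma+C_\lambda d^{-7}.$$

Solving this quadratic inequality proves the lemma. □

To turn this bound into superlinear convergence, we must control the $\ell_1$ error. This is the only place where sparsity is used.

**Lemma 3** (Sparsification)**.** *For $w\in\mathcal W$, $\ \|\mathrm{Sp}(w)-w^\star\|_1\le H(\|w-w^\star\|_\Sigma+\zeta)$.*

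*Proof.* Let $\epsilon=\|w-w^\star\|_\Sigma$, and first consider the coordinates $j\ne i$. On these, $\widetilde w-w^0$ is a best $s$-sparse approximation to $w-w^0$, and $w^\star-w^0$ is $s$-sparse. By (4), $\widetilde w-w^\star$ has $\ell_2$ norm at most $2e^\lambda\epsilon$ there. It is $2s$-sparse, so its $\ell_1$ norm there is at most $2\sqrt{2s}\,e^\lambda\epsilon$.

For the field,

$$\widetilde w_i-w_i^\star=\Big[w_i-w^\star_i+\sum_{j\ne i}(w_j-w_j^\star)\mathbb EX_j\Big]+\sum_{j\ne i}(w^\star_j-\widetilde w_j)\mathbb EX_j+\sum_{j\ne i}(w_j-\widetilde w_j)(\widehat x_j-\mathbb EX_j).$$

The three terms are bounded by $\epsilon$, $2\sqrt{2s}\,e^\lambda\epsilon$, and $2\lambda\zeta$. Rescaling moves $\widetilde w$ by $(\|\widetilde w\|_1-\lambda)_+\le\|\widetilde w-w^\star\|_1$, so it at most doubles the error. □

*Proof of Proposition 2 and Theorem 1(i).* Take $\alpha_0$ so large that $2e^{6\lambda}(2\lambda)^{m-1}/m!\le e^{-m}$. In each of the first $R_1$ stages, Lemma 2 gives

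$$\|w^+-w^\star\|_\Sigma\le e^{-m}\|\Delta\|_\Sigma+\eta.$$

Let $\rho_j$ be the $\ell_1$ error of the center after stage $R_1+j$. For large $d$, Lemma 3 gives $\rho_0\le H(\lambda e^{-mR_1}+3\eta)\le1/(2H)$. Whenever $\rho_j\le1/(2H)$, the two lemmas give

$$\rho_{j+1}\le H\rho_j^m+2H\eta\le\max\{\rho_j^{m-1},\,4H\eta\}\le1/(2H).$$

By induction, $\rho_{R_2}\le\max\{e^{-(m-1)^{R_2}},4H\eta\}\le d^{-2}$.

Thus $\|\widehat\theta-\theta^\star\|_1\le1/d$, and Hoeffding's lemma bounds the KL loss by $1/(2d^2)$. On the failure event, the loss is at most $2\|\widehat\theta-\theta^\star\|_1\le4\lambda d$. Hence $\mathcal R\le1/d$.

Each stage uses at most $d^{m+16}$ individuals, so the total is at most $d^\alpha$. The running time is $d^{O(m)}$. Since $m>\alpha-19$, the definitions of $R_1$ and $R_2$ give the stage bound in Proposition 2 once $\alpha_0$ is large. Theorem 1(i) follows because, for large $\alpha$,

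$$\frac1{\log(\alpha-20)}+\frac\kappa{\alpha-19}<\frac1{\log(\alpha/2)}.\qquad\square$$

## C A HIERARCHY OF HIDDEN INTERACTIONS

This section uses no complexity assumption. We first construct the hierarchy and then show that a stage uncovers only one of its levels.

### C.1 Construction

Fix an integer $t\ge1$ and a number $a_0\in(0,1/4]$. Put $K=2t+1$ and $\vartheta=\tanh a_0$. Define

$$\Lambda_0=\max\{1/\vartheta,\,8K\},\qquad\Lambda_{j+1}=\Lambda_j^{5K},\qquad\tau_{j+1}=\Lambda_j^{-3},\qquad a_{j+1}=\operatorname{artanh}\tau_{j+1}.\tag{5}$$

Then $K\sum_{j\ge1}a_j\le4K\Lambda_0^{-3}\le1/4$.

A *site* is a pair of signs $(z,x)$, called its *port* and its *spin*. A level-0 cluster is a single site, which is its own root. Let $P_0(z,x)=(1+\vartheta zx)/4$.

A level-$j$ cluster is an ordered list of $K+1$ clusters $C_0,\dots,C_K$ of level $j-1$, called its children. Its root is the root of $C_0$. Its $K$ *level-$j$ edges* join this root to the roots of $C_1,\dots,C_K$.

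**Lemma 4** (Hidden levels)**.** *For every $j\ge1$ there are a law $P_j$ on a level-$j$ cluster and a function $G_j$ of its ports with the following properties.*

*(a) For a positive function $\nu_j$ of the ports,*

$$P_j(z,x)\propto\nu_j(z)\prod_v(1+\vartheta z_vx_v)\prod_{l=1}^j\ \prod_{uv\text{ of level }l}(1+\tau_lx_ux_v).$$

*The law is invariant under negating all variables, and the root site has law $P_0$.*

*(b) $G_j$ is odd and $|G_j|\le\Lambda_j$. Given the root spin and all variables in any set of at most $t$ children, the conditional mean of $G_j$ equals the root spin.*

*(c) If $j\ge2$, then $P_j$ and $P_{j-1}^{\otimes(K+1)}$ have the same marginal on every union of at most $t$ clusters of level $j-2$.*

Property (b) provides a substitute for the root spin that is computed from ports alone. We use it to cancel the next level of edges, which gives (c). The main step is to rebuild (b) after this cancellation.

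*Proof.* Let

$$\operatorname{Maj}(y)=\sum_{\epsilon\in\{\pm1\}^K}\operatorname{sgn}\Big(\sum_i\epsilon_i\Big)\prod_i\frac{1+\epsilon_iy_i}2$$

be the multilinear extension of majority to $\mathbb R^K$. It is odd, and $|\operatorname{Maj}(y)|\le\prod_i\max\{1,|y_i|\}$. If $t+1$ arguments equal the same sign, then $\operatorname{Maj}$ equals that sign for all real values of the other arguments.

*Base case.* Set

$$P_1=P_0^{\otimes(K+1)}\prod_{i=1}^K(1+\tau_1x_0x_i),\qquad G_1=\operatorname{Maj}\Big(\frac{z_1}{\vartheta\tau_1},\dots,\frac{z_K}{\vartheta\tau_1}\Big).$$

Property (a) holds with $\nu_1=1$, and $|G_1|\le\Lambda_0^{4K}$. Given site 0, the other sites are independent, and each argument of $G_1$ has mean $x_0$. After conditioning on $t$ further sites, at least $t+1$ arguments remain to be averaged. Multilinearity and the tower property give (b).

*Construction of $P_{j+1}$.* Write $\tau=\tau_{j+1}$ and $\Lambda=\Lambda_j$. Let $x_i$ be the root spin of child $C_i$, and let $g_i$ be $G_j$ evaluated on $C_i$. Define

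$$W=\sum_{\epsilon=\pm1}\frac{1+\epsilon g_0}2\prod_{i=1}^K(1-\tau\epsilon g_i),\qquad\frac{dP_{j+1}}{dP_j^{\otimes(K+1)}}=\frac{W\prod_{i=1}^K(1+\tau x_0x_i)}{(1-\tau^2)^K}.\tag{6}$$

The function $W$ is even and depends only on ports. It is positive, because

$$|W-1|\le\Lambda\{(1+\tau\Lambda)^K-1\}\le2K/\Lambda\le1/4.$$

Let $U$ be a union of at most $t$ clusters of level $j-1$. Under the product law, condition on the variables in $U$ and on $x_0,\dots,x_K$. The children remain independent, and $g_i$ has conditional mean $x_i$ by (b). Since $W$ is multilinear in $g_0,\dots,g_K$, its conditional mean is $\prod_i(1-\tau x_0x_i)$.

The density in (6) therefore has conditional mean one. This proves that $P_{j+1}$ is a probability law and that (c) holds. Choosing $U$ to contain the root shows that the root site still has law $P_0$, which completes (a).

*Construction of $G_{j+1}$.* Work first under $P_j$, with root site $(z,x)$ and $g=G_j$. Property (b) gives $\mathbb E[gx]=1$. Conditioning also on the child that contains the root gives $\mathbb E[gz]=\mathbb E[xz]=\vartheta$.

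By (a), the local field on $x$ given all other variables is at most $a_0+K\sum_{l\ge1}a_l\le1/2$ in absolute value. Hence $|\mathbb E[x\mid\text{ports}]|\le1/2$. Since $g$ is a function of the ports and $\mathbb E[gx]=1$, we obtain $V:=\mathbb Eg^2\ge4$.

Define

$$\psi=b_1g+b_2\frac z\vartheta,\qquad b_1=-\frac{1/\tau-\tau}{V-1},\qquad b_2=\frac1\tau-b_1.$$

Then $\psi$ is an odd function of the ports, and

$$|\psi|\le2\Lambda/\tau\le\Lambda^5,\qquad\mathbb E[\psi x]=1/\tau,\qquad\mathbb E[\psi g]=\tau.$$

For signs $y,\epsilon$, put $h_{y,\epsilon}=(1+\tau yx)(1-\tau\epsilon g)$. Odd functions have mean zero, so

$$\mathbb E\,h_{y,\epsilon}=1-\tau^2y\epsilon,\qquad\mathbb E[\psi\,h_{y,\epsilon}]=y-\tau^2\epsilon=y\,\mathbb E\,h_{y,\epsilon}.\tag{7}$$

Let $\psi_i$ be $\psi$ evaluated on $C_i$, and set $G_{j+1}=\operatorname{Maj}(\psi_1,\dots,\psi_K)$. This function is odd and bounded by $\Lambda^{5K}=\Lambda_{j+1}$.

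Fix all variables in $C_0$ and in any $t$ other children. The term of (6) indexed by $\epsilon$ is a function of $C_0$ times $\prod_{i\ge1}h_{x_0,\epsilon}(C_i)$. Integrate $G_{j+1}-x_0$ against this term over the remaining $t+1$ children. By (7) and multilinearity, each of their arguments $\psi_i$ may be replaced by $x_0$, so the integral is zero. Summing over $\epsilon$ and using the tower property proves (b). □

Iterating (c) gives the form that we need.

**Corollary 1.** *Let $1\le j\le L$. On any union $U$ of at most $t$ clusters of level $j-1$, the law $P_L$ agrees with independent copies of $P_j$ on the level-$j$ clusters.*

*Proof.* The claim is trivial for $L=j$. If $L>j$, then $U$ lies in at most $t$ clusters of level $L-2$. Apply Lemma 4(c), and then induction within each child. □

### C.2 One Level per Stage

The *ideal experiment* has $M$ independent copies of $P_L$, with $D=M(K+1)^L$ sites in total. A uniformly random bijection $\omega$, drawn once, assigns the labels $1,\dots,D$ to these sites. A query names at most $k$ labels and receives their ports and spins from a fresh draw. Let $J^\omega$ be the vector of couplings between spins, indexed by unordered pairs of labels.

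**Proposition 3** (Unconditional stage bound)**.** *Consider any strategy, with unlimited computation, that makes at most $B$ queries in $L-1$ stages and outputs $\widehat J$. Then*

$$\mathbb P\Big\{\|\widehat J-J^\omega\|_2\le\tfrac12a_L\sqrt{MK}\Big\}\le Bk^{t+1}M^{-t}+\sqrt{2/M}.$$

*Proof.* Let $\omega_j$ be the unordered collection of level-$j$ clusters, each recorded as an ordered tuple of labels. Then $\omega_j$ determines $\omega_{j-1}$, and $\omega_0$ is deterministic. Given $\omega_j$, these clusters are placed uniformly at random in the available level-$j$ positions.

Define a *truncated experiment* that answers stage $j$ from independent copies of $P_j$ on the clusters in $\omega_j$. In this experiment, the queries of stage $j$ are independent of $\omega$ given $\omega_{j-1}$.

Call a stage-$j$ query *bad* if it meets $t+1$ clusters of level $j-1$ within one copy of $P_L$. Any specified $t+1$ clusters lie in one copy with probability at most $M^{-t}$. The truncated experiment therefore contains a bad query with probability at most $Bk^{t+1}M^{-t}$. By Corollary 1, the two experiments can be coupled to agree until the first bad query.

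It remains to bound the success probability $p$ in the truncated experiment. There, $\widehat J$ is independent of $\omega$ given $\omega_{L-1}$. Draw a conditionally independent copy $\omega'$ of $\omega$ given $\omega_{L-1}$. By Jensen's inequality, $\widehat J$ succeeds for both $\omega$ and $\omega'$ with probability at least $p^2$.

Let $Z$ count the level-$L$ edges shared by $\omega$ and $\omega'$. Then

$$\|J^\omega-J^{\omega'}\|_2^2=2a_L^2(MK-Z),$$

so joint success forces $Z\ge MK/2$. Each of the $MK$ edges is shared with probability at most $1/M$. Markov's inequality gives $p^2\le2/M$. □

## D LOCALLY SIMULATABLE PAIRWISE MODELS

The port weight $\nu_L$ is not pairwise, so we will generate it by a circuit. The first lemma hides the internal state of a circuit from small panels. It is the construction of Goldreich et al. (1987) and Ishai et al. (2003), and we include the proof of the form we use.

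**Lemma 5** (Private evaluation)**.** *Let $\mathcal C$ be a circuit of AND, NOT, and constant gates with uniformly random inputs. For each $k$ there is such a circuit $\mathcal C'$, of size $O(k^2|\mathcal C|)$, with the same output law and the following property. For every set $T$ of at most $k$ wires, one can find at most $|T|$ outputs from which the conditional law of $T$, given all outputs, can be sampled in polynomial time. The wiring of $\mathcal C'$ does not depend on the values of the constants.*

*Proof.* Represent each bit as the XOR of shares held by $2k+1$ parties. Input shares are independent and uniform. Party 1 handles constants and negations.

To multiply $a$ and $b$, draw a fresh bit $r_{ij}$ for each ordered pair $i\ne j$, and put $r'_{ij}=r_{ij}\oplus a_ib_j$. Party $i$ takes the share

$$a_ib_i\oplus\bigoplus_{j\ne i}(r_{ij}\oplus r'_{ji}).$$

For each output, draw a fresh bit $e_{ij}$ for each unordered pair and add it to shares $i$ and $j$. A separate decoder then XORs the shares of that output. Implement each XOR by AND and NOT gates. Every wire now belongs to a party, a pair of parties, or a decoder.

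Let $I$ be the set of parties involved in $T$, so that some party lies outside $I$. The *view* of $I$ consists of:

- its input shares;
- the bits $r_{ij}$ with $i\in I$;
- the bits $r'_{ji}$ with $i\in I$ and $j\notin I$;
- the bits $e_{ij}$ for pairs that meet $I$.

Given the inputs of $\mathcal C$, the view consists of independent uniform bits, since each $r'_{ji}$ has its own fresh mask. The view determines every wire belonging to a party or pair in $I$.

For each output, the bits $e_{ij}$ with $i,j\notin I$ make the remaining shares uniform subject to their XOR, independently across outputs. Hence the view and the value of an output suffice to sample its decoder. Only decoders that meet $T$ are needed. □

A circuit can be enforced by large pairwise coefficients. The next lemma reduces the width to any $\lambda>1$ while keeping panels simulatable.

Put $\gamma=(1+\lambda)/2$, let $y_*\in(0,1)$ solve $y=\tanh(\gamma y)$, and fix $a_0=y_*^2/8$.

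**Lemma 6** (Bounded-width embedding)**.** *Let $N$ be large. Let $\pi$ be a pairwise model on at most $N$ variables, with coefficients at most $N$ in absolute value. Suppose its variables are divided into* logical *and* bare *ones, where each bare variable has:*

- *no field, and exactly one logical neighbor, with coupling $a_0$;*
- *at most $\log_2N$ bare neighbors, with absolute couplings summing to at most $1/2$.*

*Then there is a pairwise model $\widetilde\pi$ on at most $N^5$ variables, of width at most $\lambda$ and degree $O_\lambda(\log^{12}N)$, that contains the bare variables with their mutual couplings unchanged. For every panel $S$ with $|S|\le N$, there is a set $T$ of at most $2|S|$ variables of $\pi$ such that a draw from $\pi_T$ can be converted into a draw from $\widetilde\pi_S$, up to total variation $N^{-\omega(1)}$.*

*A polynomial-size randomized circuit finds $T$ and performs the conversion. It does not use the couplings between bare variables, and each other coefficient enters only through its own lookup tables.*

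*Proof.* Put $p=\lceil\log^2N\rceil$. Errors of size $N^{O(1)}e^{-\Omega(p)}$ are called negligible. Implied constants may depend on $\lambda$.

*Step 1: reducing coefficients and degrees.* Replace each logical variable by a hypercube graph with between $N^2$ and $2N^2$ vertices, with coupling $p$ on its edges. Split each coefficient involving only logical variables into $N$ equal parts. Attach these parts, and the couplings to bare variables, to distinct vertices of the relevant hypercubes. Each vertex then carries at most one external coefficient, of absolute value at most one.

A set $U$ containing at most half of a hypercube has at least $|U|$ boundary edges. If $U$ is the minority set of a hypercube, flipping it multiplies the weight by at least $e^{2(p-1)|U|}$. Summing over nonempty $U$ shows that all hypercubes are constant, except with negligible probability. Given that event, their values and the bare variables have law $\pi$.

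We may therefore assume that each logical variable has at most $p$ incident coefficients, each at most $p$ in absolute value.

*Step 2: blocks and arms.* Set $\Gamma=20p/y_*^4$, $\delta=1/(20\Gamma)$, and $q=p^5$. A *block* consists of $q$ spins with weight $\exp(\gamma q\bar x^2/2)$, where $\bar x$ is their average.

Replace each logical variable by a hub block with one *arm* for each incident coefficient. An arm is a path of $(N+1)(p+2)$ blocks. Adjacent blocks interact through $\Gamma\bar x\bar x'$.

Replace each coefficient $J_e$ involving a logical variable by the interaction $\widetilde J_e\bar x\bar x'$ between the tips of its arms. For a field, take $\bar x'=1$, and for a bare endpoint, take $\bar x'$ to be the bare variable. Step 5 chooses $\widetilde J_e$ with $|\widetilde J_e|\le4|J_e|/y_*^2$.

A block spin has width at most $\gamma+O(p^2/q)\le\lambda$, and a bare variable has width at most one. Degrees are $O(pq)$. The total size is $N^4\,\mathrm{polylog}\,N\le N^5$.

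*Step 3: one sign per variable.* The sum of $\gamma y^2/2$ and the entropy of a sign with mean $y$ is maximized exactly at $\pm y_*$, with negative second derivative there. The standard entropy bounds on binomial coefficients therefore give, for an isolated block,

$$\mathbb P\{\,\big||\bar x|-y_*\big|>\delta\,\}\le O(q^2)\,e^{-\Omega(q\delta^2)}=e^{-\Omega(p^3)}.$$

Interactions with the rest of the model change this probability by a factor of at most $e^{O(p^2)}$. Thus all blocks satisfy $||\bar x|-y_*|\le\delta$, except with negligible probability.

On that event, suppose that two adjacent blocks belonging to the same logical variable have opposite signs. Negating the outer part of the arm raises the log-weight by at least $\Gamma y_*^2/2-2|\widetilde J_e|\ge2p$. Such disagreements are therefore negligible as well.

Condition on the absence of both kinds of failure. Every block of the logical variable $u$ is then $\sigma_u\xi$, where $\sigma_u$ is a common sign and $\xi$ lies in $\Omega=\{\xi:|\bar\xi-y_*|\le\delta\}$. Let $\sigma$ also include the bare variables. Let $\mu$ be the law of an isolated block conditioned on $\Omega$. Relative to independent copies of $\mu$, adjacent blocks contribute the factor $\mathsf T(\xi,\xi')=e^{\Gamma\bar\xi\bar\xi'}$. The tips for $e$ contribute $\exp\{\widetilde J_e\phi_e(\sigma)\bar\xi\bar\xi'\}$, with $\bar\xi'=1$ if $e$ has only one arm.

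*Step 4: cutting the arms.* The kernel $\mathsf T$ varies by a factor of at most $e^{4\Gamma\delta}=e^{0.2}$. Let $f>0$ be its normalized Perron eigenfunction on $L^2(\mu)$, with eigenvalue $\varkappa$. Then $f$ also varies by a factor of at most $e^{0.2}$.

The Markov transition density $\mathsf T(\xi,\xi')f(\xi')/(\varkappa f(\xi))$ lies in $[e^{-0.4},e^{0.4}]$ and has stationary density $f^2$. Each step contracts total variation by at least a factor of two, and one further step turns total variation error into uniform relative error. Hence

$$\mathsf T^{p+1}(\xi,\xi')=\varkappa^{p+1}f(\xi)f(\xi')\{1+O(2^{-p})\}.\tag{8}$$

Since $|S|\le N$, every arm contains $p+2$ consecutive blocks that avoid $S$. Sum out the $p$ inner blocks and replace the resulting kernel by the rank-one term in (8). Doing so on every arm changes the law negligibly.

*Step 5: the law of the signs.* Given $\sigma$, the cut model is a product of hub pieces and edge pieces. The total weight of a hub piece does not depend on $\sigma$. Since $\mathsf Tf=\varkappa f$, the piece for $e$ has total weight proportional to $Z(\widetilde J_e\phi_e(\sigma))$, where

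$$Z(J)=\mathbb E_{\mu\otimes\mu}\big[f(\xi)f(\xi')e^{J\bar\xi\bar\xi'}\big].$$

For a one-armed piece, take $Z(J)=\mathbb E_\mu[f(\xi)e^{J\bar\xi}]$.

The function $F(J)=\frac12\log\{Z(J)/Z(-J)\}$ satisfies $F(0)=0$ and $F'\ge y_*^2/4$. Choose $\widetilde J_e=F^{-1}(J_e)$. This choice does not depend on $S$ and obeys the bound used in Step 2. The weight of the piece is now proportional to $e^{J_e\phi_e(\sigma)}$, so $\sigma$ has exactly the law of the model from Step 1.

Each observed spin is either bare or lies in a piece whose conditional law involves at most two entries of $\sigma$. These entries define $T$. Every piece is a tree of blocks whose weights depend only on the $q+1$ possible block averages. We sample the averages by dynamic programming and then sample each block uniformly given its average. Storing the required tables to polynomially many bits adds negligible error. □

## E PROOF OF THE LOWER BOUND

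We hide the bijection $\omega$ in a list of formulas. The following standard minimax argument (compare Impagliazzo, 1995) provides suitable formulas from worst-case hardness.

**Lemma 7** (Hard distributions)**.** *Under Assumption 2, for every constant $c$ and infinitely many $n$, there are distributions $\mathcal D_0$ on unsatisfiable and $\mathcal D_1$ on satisfiable $n$-bit formulas that no circuit of size $n^c$ distinguishes with advantage $n^{-c}$.*

*Proof.* Suppose this fails for some $c$ and all large $n$. By the minimax theorem, there is a distribution on circuits of size $n^c+1$ under which every satisfiable formula is accepted with probability at least $n^{-c}$ more than every unsatisfiable one. Sample $n^{2c+2}$ circuits and threshold their average. By Hoeffding's inequality and a union bound over $2^n$ formulas, some such sample decides satisfiability. This contradicts Assumption 2. □

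*Proof of Theorem 1(ii).* The construction below has at most $n^{C_0}$ variables for all large $n$, where $C_0$ is an absolute integer. Set $c_0=1/C_0$, $C=70C_0$, and $d=n^{C_0}$. Suppose that an efficient procedure violates the theorem. It then uses panels of size at most $n$ and has risk at most $n$.

*Parameters.* Set

$$t=\lceil C_0\alpha\rceil+1,\qquad R=\Big\lfloor\frac{\log\log d}{\log(C\alpha)}\Big\rfloor,\qquad L=R+1,\qquad M=n^3.$$

Use the hierarchy of Appendix C with the value $a_0$ from Appendix D. Since $5K\le C\alpha/2$, we have $(5K)^R=o(\log n)$. By (5), $\log(1/\tau_L)=3(5K)^R\log\Lambda_0$. For large $n$, therefore,

$$a_L\ge n^{-1/4},\qquad(K+1)^L\le\log_2n,\qquad D\le n^4.\tag{9}$$

These bounds make the size exponent $C_0$ independent of $\alpha$ and $\lambda$.

*A circuit for the ports.* Encode $\omega$ by $\ell\le n^5$ bits. A list $\varphi=(\varphi_1,\dots,\varphi_\ell)$ of $n$-bit formulas *encodes* $\omega$ if $\varphi_i$ is satisfiable exactly when bit $i$ of $\omega$ is one.

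Define a circuit $\mathcal C$ in which $\varphi$ appears only through constant gates. For each $i$, it draws a bit $b_i$ and a string $u_i$ of length $n+n^5$. Its acceptance output is one if, for every $i$, one of the following holds:

- $b_i=1$ and the first $n$ bits of $u_i$ satisfy $\varphi_i$;
- $b_i=0$ and $u_i$ is the zero string.

If $\varphi$ encodes $\omega$, then conditionally on acceptance, $(b_i)$ is the encoding of $\omega$ except with probability at most $\ell2^{-n^5}$.

Independently, $\mathcal C$ draws $M$ samples from the normalized weight $\nu_L$, each to accuracy $2^{-n^5}$. By (9), this requires a table with at most $n$ entries. It arranges the resulting ports according to the bijection described by $(b_i)$ and outputs them. The output is arbitrary if $(b_i)$ describes no bijection. Apply Lemma 5 with $k=2n$ to obtain a circuit $\mathcal C'$ with $N_1=n^{O(1)}$ wires.

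*The target distribution.* Introduce a logical variable for each wire of $\mathcal C'$. In $0/1$ notation, use the following penalties:

| Constraint | Penalty |
|---|---|
| $c=a\wedge b$ | $ab-2(a+b)c+3c$ |
| $c=\neg a$ | $(a+c-1)^2$ |
| $c$ equals a constant $b$ | $(c-b)^2$ |

Each penalty is zero when its constraint holds and at least one otherwise. Also constrain the acceptance output to equal one. Take the log-weight to be $-(N_1+4D+n)$ times the total penalty. Finally, add $D$ bare spins, couple each to its port with coefficient $a_0$, and give them the mutual couplings $J^\omega$. Call this pairwise model $\pi$.

Up to a constant, the bare spins contribute fewer than $2D$ factors, each in $[1/2,2]$. Their product varies by a factor of at most $16^D$. Hence some constraint is violated with probability at most

$$2^{N_1}16^De^{-(N_1+4D+n)}\le e^{-n}.$$

Given no violation, $\pi$ describes a uniformly random accepting execution of $\mathcal C'$, reweighted through its ports. Suppose $\varphi$ encodes $\omega$. By Lemma 4(a), the ports and bare spins then follow the law of the ideal experiment with bijection $\omega$, up to total variation $n^{O(1)}2^{-n^5}16^D$. This error is exponentially small.

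Apply Lemma 6 to $\pi$, and pad with independent uniform variables to reach dimension $d$. For large $n$, the result has width at most $\lambda$ and is a $\lceil\log^{13}d\rceil$-sparse shift of the uniform reference. It is therefore an admissible target.

*Simulating panels.* By Lemma 6, a panel of at most $n$ variables can be simulated from at most $2n$ variables of $\pi$. Acceptance and the bare spins involve only the outputs of $\mathcal C'$, so they do not change the law of the wires given the outputs. By Lemma 5, these $2n$ variables can therefore be simulated from one ideal query to at most $2n$ sites.

The combined simulator is a polynomial-size circuit with input $\varphi$. Indeed, $\varphi$ affects only the constant gates and their fields, each of which has two possible values. The simulator accesses $\omega$ only through its queries, and it preserves the number of stages. When $\varphi$ encodes $\omega$, its total error over $B$ panels is $o(1)$.

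Let $p(\omega,\varphi)$ be the probability that the procedure, run on this simulator, returns couplings $\widehat J$ between bare spins that pass the test

$$\|\widehat J-J^\omega\|_2\le\tfrac13a_L\sqrt{MK}.$$

We evaluate the test with hard-wired rational approximations. The gap between $1/3$ here and $1/2$ in Proposition 3 absorbs the rounding. The probability $p(\omega,\varphi)$ is defined whether or not $\varphi$ encodes $\omega$.

*When $\varphi$ encodes $\omega$.* By Markov's inequality, the KL loss is at most $3n$ with probability at least $2/3-o(1)$. Lemma 1(b) then gives $\|\widehat J-J^\omega\|_2=O_\lambda(n)$. By (9), the test threshold is at least $n^{5/4}/3$. Thus

$$p(\omega,\varphi)\ge2/3-o(1).\tag{10}$$

*When $\varphi$ is independent of a uniform $\omega$.* The procedure and the simulator together form an $R$-stage strategy for the ideal experiment. Since $B\le n^{t-1}$, Proposition 3 gives

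$$\mathbb E\,p(\omega,\varphi)\le n^{t-1}(2n)^{t+1}n^{-3t}+\sqrt2\,n^{-3/2}=o(1).\tag{11}$$

*The contradiction.* Let $\mathcal D_0$ and $\mathcal D_1$ be any distributions on unsatisfiable and satisfiable $n$-bit formulas. Compare two ways of drawing independent formulas. In the first, $\varphi_i$ is drawn from $\mathcal D_0$ or $\mathcal D_1$ according to bit $i$ of $\omega$. In the second, every $\varphi_i$ is drawn from $\mathcal D_0$.

By (10) and (11), some fixed $\omega$ makes the passing probabilities differ by at least $1/2$. Change the formulas one at a time. At some position, the probability changes by at least $1/(2\ell)$.

Hard-wire $\omega$ and, by averaging, the other formulas and all random bits. The ideal queries can be answered to exponential accuracy from a table for $P_L$, which has at most $n^2$ entries by (9). We obtain a circuit that distinguishes $\mathcal D_0$ from $\mathcal D_1$ with advantage at least $1/(3n^5)$. Its size is bounded by a fixed polynomial that does not depend on the two distributions. This holds for all large $n$ and contradicts Lemma 7. □
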